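# Fixed-Bias Estimation Is Minimax Optimal Beyond Finite Support, with a Sharp Rate under Bounded Misalignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spiess (2025) shows that a designer who delegates estimation to an investigator with unknown preferences does best by fixing the bias of the estimator. His theorem requires outcomes to take finitely many values and preferences to be arbitrarily extreme. In this article, I relax each requirement. First, I prove minimax optimality in general statistical models, including experiments with continuous outcomes, among restrictions that do not screen investigators through infinite risk. With Gaussian priors, the result is false without this qualification. Second, on finite parameter spaces with misalignment at most $M$, I show that no restriction improves on fixed bias by more than order $1/\log^2 M$, and that this order is attained. Third, I extend the sample-splitting representation of fixed-bias estimators to real-valued outcomes.

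*Keywords:* randomized experiments, statistical decision theory, delegation, least favorable distributions, sample splitting.

## Introduction

Rules for empirical work should use what a researcher knows while guarding against what he wants. Spiess (2025) formalizes this problem as a game. A designer, who cares about mean-squared error, chooses a set of permitted estimators. An investigator, who has a private prior and a target of his own, picks one of them. Theorem 1 of that article says that prescribing the bias at every parameter value minimizes the designer's risk against the worst-case target.[^1]

To my knowledge, this is the strongest available result for the problem. Its proof lists the finitely many parameter values and sends the investigator's targets to infinity in lexicographic order. It therefore does not cover continuous outcomes, or a designer who can rule out extreme preferences. This article addresses both cases.

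First, in Section 2, I prove that fixed bias is minimax optimal on general parameter and sample spaces. Priors have to share their null sets and satisfy a mild moment condition, and the designer must not screen investigators through infinite risk. These conditions are automatic in the setting of the original theorem. I show by example that neither common null sets nor the ban on infinite-risk screening can be dropped. The proof replaces the lexicographic order by a random target built from fictitious priors, among which the investigator's own prior cannot be recognized.

Second, in Section 3, I bound the distance between the investigator's target and the truth by $M$. On a finite parameter space, the designer can then gain at most order $1/\log^2 M$ by departing from fixed bias. For every sample size, I construct an experiment in which she does gain this much.

Third, in Section 4, I show that estimators with a given bias differ only by leave-one-out or leave-two-out adjustments, whatever the support of the outcomes. Spiess (2025, Theorem 2) proves this for finite support and leaves the infinite case open in his Appendix B. Such estimators go back to Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018).

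These results belong to the literature on delegation. Frankel (2014) shows that mechanisms which align preferences are optimal against a rich class of agents, and his strategy of passing to extreme preferences underlies both the original theorem and mine. Frankel (2016) and Kleiner (2022) study multidimensional delegation with known preferences, and He et al. (2026) study delegation without a prior over states. Alonso et al. (2026) establish the optimality of convex delegation sets in finite dimensions when the agent's trade-offs across dimensions are unknown. They allow bounded bias, but their worst case can be taken state by state. Here, one target has to be unfavorable for all priors at once.

The proofs also draw on several older ideas. The confounding of beliefs with state-dependent stakes is discussed by Schervish et al. (1990). Averaging over nearly invariant distributions follows the Hunt–Stein argument (Lehmann and Romano, 2005), and the slowly varying density in Section 3 is in the spirit of Bickel (1981). I use the projection of Hoeffding (1948), almost-sure differentiability as in Aronszajn (1976), and the anchored decomposition (see Kuo et al., 2010). The examples adapt the tail penalties of Mirrlees (1999) and the logarithmic scoring rule of Good (1952).

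[^1]: Statements and numbering refer to the February 2024 version of Spiess (2025).

## 1 Setup

I use the game of Spiess (2025), stated for a general statistical model.

### 1.1 Target Parameter and Experimental Setup

The data $z\in\mathcal Z$ have distribution $\mathrm P_\theta$ with $\theta\in\Theta$, and the estimand is $\tau_\theta\in\mathbb R$. Both spaces are standard Borel, and all functions and kernels are measurable. An estimator is a function $\delta:\mathcal Z\to\mathbb R$. Its bias $\beta(\delta)$ is the function $\theta\mapsto \mathrm E_\theta[\delta]-\tau_\theta$. Randomized estimators are covered by appending an independent uniform variable to $z$.

The leading case is a *randomized experiment*. Here $\theta=(y_i(1),y_i(0))_{i=1}^n\in\mathcal Y^{2n}$ for a Borel set $\mathcal Y\subseteq\mathbb R$, and
$$\tau_\theta=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big),\qquad z=(y_i,d_i)_{i=1}^n,\qquad y_i=y_i(d_i).$$
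There are two designs. Under *independent assignment*, each unit is treated with probability $p\in(0,1)$. Under *complete randomization*, a uniformly drawn set of $n_1$ units is treated, and I write $p=n_1/n\in(0,1)$.

### 1.2 Prior Information and Estimation Preferences

The investigator privately observes a prior $\pi$ on $\Theta$, drawn from a hyperprior $\eta$. I write $\mathrm E$ for expectation under the joint law of $(\pi,\theta,z)$, $\mathrm E_\pi$ for expectation given $\pi$, and $\mu$ for the marginal law of $\theta$. Throughout, $\mathrm E[\tau_\theta^2]<\infty$.

The designer's risk is $R_\pi(\delta)=\mathrm E_\pi[(\delta-\tau_\theta)^2]$. The investigator instead targets $\tau_\theta+u_\theta$ for a bounded *offset* $u:\Theta\to\mathbb R$. His risk is infinite if $R_\pi(\delta)$ is, and otherwise equals
$$\mathrm E_\pi[(\delta-\tau_\theta-u_\theta)^2]=R_\pi(\delta)-2\,\mathrm E_\pi[u\,\beta(\delta)]+\mathrm E_\pi[u^2].\tag{1}$$

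### 1.3 Investigator and Designer Choices

**Definition 1** (Restrictions and worst-case risk)**.** *A restriction is a set $\mathcal C$ of estimators together with choices $x_u(\pi,z)$, measurable in $(\pi,z)$, such that for each offset $u$ the estimator $x_u(\pi,\cdot)$ minimizes the investigator's risk over $\mathcal C$ for $\eta$-almost every $\pi$. Its worst-case risks are*
$$W_M(\mathcal C)=\sup_{u:\,\sup_\theta|u_\theta|\le M}\mathrm E[(x_u-\tau_\theta)^2],\qquad W(\mathcal C)=\sup_{M<\infty}W_M(\mathcal C).$$

Ties may be broken in any way. The *fixed-bias restriction* $\mathcal C^\beta$ consists of all estimators whose bias equals $\beta$ $\mu$-almost everywhere. By (1), an investigator who chooses from $\mathcal C^\beta$ minimizes the designer's risk.

## 2 Designer's Solution

In this section, I give conditions under which fixing the bias is optimal, and then show how optimality can fail outside them.

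### 2.1 Conditions on Priors and Restrictions

The following assumption replaces full support on a finite set.

**Assumption 1** (Common null sets)**.**

1. *For $\eta$-almost every $\pi$, the prior has a density $f_\pi$ with respect to $\mu$ that is positive $\mu$-almost everywhere.*
2. *There are sets of priors $A_1\subseteq A_2\subseteq\cdots$ with $\eta(A_k)\to1$ and $\int_{A_k}f_\pi(\theta)^2\,\eta(d\pi)<\infty$ for $\mu$-almost every $\theta$.*

I take the densities to be jointly measurable. The assumption holds for *every* hyperprior in each of the following cases:

- $\Theta$ is countable and priors have full support, since then $f_\pi(\theta)\le1/\mu(\{\theta\})$.
- There are countably many priors with the same null sets, since the $A_k$ can be taken finite.
- $\Theta$ is a Euclidean space and priors have positive, locally bounded Lebesgue densities. To see this, choose $c_{kj}$ increasing in $k$ such that the density is essentially bounded by $c_{kj}$ on the ball of radius $j$ with $\eta$-probability at least $1-2^{-k-j}$. Let $A_k$ be the event that this holds for all $j$.

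On an infinite sample space, an estimator can have finite risk under one prior and infinite risk under another. This gives the designer an instrument that she lacks in the finite model.

**Definition 2** (Non-exclusionary restrictions)**.** *A restriction $\mathcal C$ is non-exclusionary if the set $\{\beta(\delta):\delta\in\mathcal C,\ R_\pi(\delta)<\infty\}$ is the same for $\eta$-almost all $\pi$, where biases that agree $\mu$-almost everywhere are identified.*

A fixed-bias restriction with finite worst-case risk is non-exclusionary. So is any restriction whose estimators have finite risk under all priors, and no uniform bound on these risks is needed.

### 2.2 Fixed-Bias Estimation as a Minimax Solution

Let $\mathcal H$ be the Hilbert space of square-integrable functions $x(\pi,z)$. Its elements assign an estimator to each prior. Those whose bias does not depend on the prior form the closed subspace
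$$\mathcal V=\{x\in\mathcal H:\ \mathrm E[x\mid\pi,\theta]=\mathrm E[x\mid\theta]\}.$$
Let $x^*$ be the orthogonal projection of $\tau_\theta$ onto $\mathcal V$, and define
$$\beta^*=\mathrm E[x^*\mid\theta]-\tau_\theta,\qquad R^*=\mathrm E[(x^*-\tau_\theta)^2].$$

**Theorem 1** (Fixed bias is minimax optimal in general models)**.** *Under Assumption 1,*
$$W(\mathcal C^{\beta^*})=R^*\le W(\mathcal C)$$
*for every non-exclusionary restriction $\mathcal C$. Up to null sets, $\beta^*$ is the only bias that achieves $R^*$.*

If two priors have a bounded likelihood ratio in both directions, the same estimators have finite risk under both. The following is therefore immediate.

**Corollary 1** (Optimality among all restrictions)**.** *Suppose that Assumption 1 holds and that the likelihood ratio of any two priors is bounded, by a constant that may depend on the pair. Then $\mathcal C^{\beta^*}$ minimizes $W$ over all restrictions.*

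For finite $\mathcal Y$, the corollary gives Theorem 1 of Spiess (2025). It also applies, for example, to outcomes in a compact interval and any hyperprior over priors with positive continuous densities.

The idea behind Theorem 1 is that, by (1), an investigator with a very large offset chooses his bias according to the product $uf_\pi$. Draw $N$ fictitious priors $\pi_1,\dots,\pi_N$ from the hyperprior, and take the offset to be proportional to $f_{\pi_1}\cdots f_{\pi_N}$. Then $uf_\pi$ is symmetric in $N+1$ independent priors. The true prior can thus account for at most a share $1/(N+1)$ of the variance of the chosen bias. In the limit, the average chosen bias does not respond to the investigator's information, and the designer could have prescribed it herself.

### 2.3 Limits of Fixed-Bias Optimality

**Proposition 1** (Two failures of minimax optimality)**.**

1. *For every $n$ and either design, there is a hyperprior over Gaussian priors that satisfies Assumption 1 and for which*
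$$\inf_{\mathcal C}W(\mathcal C)=\mathrm E\big[\min_\delta R_\pi(\delta)\big]<R^*.$$
2. *For every $\varepsilon\in(0,1)$, there is a randomized experiment with finite $\mathcal Y$ and priors with different supports in which a non-exclusionary restriction has $W\le81\varepsilon$, while every fixed-bias restriction has $W\ge(1-\varepsilon)/8$.*

The first part shows that the literal extension of the finite-support theorem to real outcomes is false. By placing large penalties in the tails, the designer can elicit the prior and approach the first best. The second part shows that, without common null sets, fixed bias can lose by an arbitrarily large factor.

## 3 Designer's Solution under Bounded Misalignment

Theorem 1 takes the worst case over offsets of any size. A designer who knows that offsets are at most $M$ may do better. Her largest possible gain over the best fixed-bias restriction is
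$$\Delta(M)=R^*-\inf_{\mathcal C}W_M(\mathcal C).$$
Since the restriction may now depend on $M$, Theorem 1 does not by itself imply that this gain vanishes as $M$ grows.

**Theorem 2** (Sharp rate for the gain from flexible bias)**.**

1. *Let $\Theta$ be finite, and suppose that $\min_\theta\pi(\theta)\ge\kappa$ $\eta$-almost surely for some $\kappa>0$. There is a constant $C$, depending on the model and on $\eta$, such that for all $M\ge2$*
$$0\le\Delta(M)\le\frac{C}{\log^2M}.$$
2. *For every $n$ and either design, there are a randomized experiment with eight outcome values, a hyperprior over four full-support priors, and a constant $c>0$ such that for all large $M$*
$$\Delta(M)\ge\frac{c}{\log^2M}.$$

The hypothesis of the first part says that the closed support of $\eta$ consists of full-support priors. Its proof uses only positive offsets, so the rate is the same if the designer knows that the investigator prefers larger estimates.

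Since $\Delta$ is non-increasing, fixed bias is strictly suboptimal in the second part for *every* finite $M$. Moreover, bringing the gain in that example below a small $\varepsilon$ requires $\log M$ to be of order $\varepsilon^{-1/2}$.

The logarithm arises because the prior multiplies the offset. On a logarithmic scale, the prior is a bounded shift, which an offset spread over a range of length $\log M$ hides up to order $1/\log M$. Allowing the bias to vary by $t$ then gains order $t/\log M$ and costs order $t^2$. The restriction that attains the rate lets the investigator choose small bias corrections through logarithmic scoring rules.

## 4 Investigator's Solution

To implement a fixed-bias restriction, we need to know which estimators share a bias. Equivalently, we need to describe the estimators with mean zero. Write $z_{-i}$ and $z_{-ij}$ for the data without the indicated units.

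**Theorem 3** (Sample splitting for arbitrary outcomes)**.** *In a randomized experiment with any Borel set $\mathcal Y$, an estimator $\delta$ has $\mathrm E_\theta[\delta]=0$ for all $\theta$ if and only if there are measurable functions $\phi_i$ or $\phi_{ij}$ with*
$$\delta(z)=\sum_{i=1}^n(d_i-p)\,\phi_i(z_{-i})\qquad\text{or}\qquad\delta(z)=\sum_{i<j}(d_i-d_j)\,\phi_{ij}(z_{-ij}),$$
*under independent assignment and complete randomization, respectively. If $\mu$ has the same null sets as a product probability measure on $\mathcal Y^{2n}$, the equivalence also holds when both sides are required only almost surely.*

In particular, consider priors with positive, locally bounded Lebesgue densities. The restriction from Theorem 1 then amounts to announcing one estimator with bias $\beta^*$ and letting the investigator add out-of-sample regression adjustments.

## Conclusion

The case for fixing the bias, and for implementing it by sample splitting, extends to continuous outcomes. It requires that investigators agree on which events are possible and that they are not screened through infinite risk. Exact optimality can fail under any finite bound on misalignment, and in finite models the worst-case order of the resulting loss is $1/\log^2M$.

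Two questions remain. I do not know whether the moment condition in the second part of Assumption 1 can be removed. I also have not determined the rate under bounded misalignment on infinite parameter spaces.

## References

Alonso, Ricardo, Tan Gan, and Ju Hu (2026). Robust delegation. *arXiv:2612.19784*.

Aronow, Peter M and Joel A Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference*, 1(1).

Aronszajn, Nachman (1976). Differentiability of Lipschitzian mappings between Banach spaces. *Studia Mathematica*, 57:147–190.

Bickel, Peter J (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9(6):1301–1309.

Frankel, Alexander (2014). Aligned delegation. *American Economic Review*, 104(1):66–83.

Frankel, Alexander (2016). Delegating multiple decisions. *American Economic Journal: Microeconomics*, 8(4):16–53.

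Good, I J (1952). Rational decisions. *Journal of the Royal Statistical Society B*, 14(1):107–114.

He, Wei, Fei Li, Jiangtao Li, Terrence McGovern, Jan Benedikt Napp, Hanqing Ye, and Wenjun Zheng (2026). Delegation without priors. *arXiv:2609.35156*.

Hoeffding, Wassily (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325.

Kleiner, Andreas (2022). Optimal delegation in a multidimensional world. *arXiv:2208.11835*.

Kuo, Frances Y, Ian H Sloan, Grzegorz W Wasilkowski, and Henryk Woźniakowski (2010). On decompositions of multivariate functions. *Mathematics of Computation*, 79:953–966.

Lehmann, Erich L and Joseph P Romano (2005). *Testing Statistical Hypotheses*, third edition. Springer.

Mirrlees, James A (1999). The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies*, 66(1):3–21.

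Schervish, Mark J, Teddy Seidenfeld, and Joseph B Kadane (1990). State-dependent utilities. *Journal of the American Statistical Association*, 85(411):840–847.

Spiess, Jann (2025). Optimal estimation when researcher and social preferences are misaligned. *Econometrica*, 93:1779–1810.

Wu, Edward and Johann A Gagnon-Bartsch (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. *Evaluation Review*, 42(4):458–488.

## Appendix

### Proof of Theorem 1

I write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the separable space $L^2(\mu)$. For $x\in\mathcal H$, let $b_x=\mathrm E[x\mid\pi,\theta]-\tau_\theta$. I abbreviate $x(\pi,\cdot)$ and $b(\pi,\cdot)$ by $x(\pi)$ and $b(\pi)$.

**1. The value of fixed bias.** Consider the operator $Lx=\mathrm E[x\mid\pi,\theta]$ on $\mathcal H$, whose adjoint is $L^*\ell=\mathrm E[\ell\mid\pi,z]$. Let $t=\mathrm E[\tau_\theta\mid\pi,z]$. Since $\ker L\subseteq\mathcal V$, the function $x^*-t$ is orthogonal to $\ker L$. It is therefore a limit of functions $L^*\ell_k$. Along a subsequence, the convergence also holds in mean square given $\pi$, for almost every $\pi$.

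Fix such a $\pi$, and let $\delta_0$ be an estimator with $\mathrm E_\pi[\delta_0^2]<\infty$ and $\mathrm E_\theta[\delta_0]=0$ almost everywhere. Then $\mathrm E_\pi[\delta_0L^*\ell_k]=\mathrm E_\pi[\delta_0\ell_k]=0$. Taking limits and using $\mathrm E_\pi[\delta_0(t-\tau_\theta)]=0$ gives
$$\mathrm E_\pi[\delta_0\,(x^*(\pi)-\tau_\theta)]=0.\tag{2}$$
Because $\pi$ and $\mu$ share their null sets, $x^*(\pi)\in\mathcal C^{\beta^*}$ for almost every $\pi$. By (1) and (2), it is the investigator's essentially unique choice for every offset. Hence $W(\mathcal C^{\beta^*})=R^*$.

The choices under any fixed-bias restriction with finite risk belong to $\mathcal V$. Uniqueness of the projection therefore gives uniqueness of $\beta^*$.

**2. The available biases are bounded.** Let $\mathcal C$ be non-exclusionary with $W=W(\mathcal C)<\infty$, and let $B$ be the common set of biases in Definition 2. Write $b[u]=b_{x_u}$. Then $\mathrm E[b[u]^2]\le W$ by Jensen's inequality, and $b[u](\pi)\in B$ for almost every $\pi$.

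For $\beta\in B$, let $\delta_{\pi,\beta}\in\mathcal C$ have bias $\beta$ and finite risk under $\pi$. For bounded $u$ and $K\in\mathbb N$, optimality in (1) implies that, for almost every $\pi$,
$$\mathrm E_\pi\big[u\,b[Ku]\big]\ge\mathrm E_\pi[u\beta]-\frac{R_\pi(\delta_{\pi,\beta})}{2K}\qquad\text{for all }\beta\in B.\tag{3}$$
Fix $\beta\in B$ and take $u=\beta\,\mathbb 1\{|\beta|\le k\}$, so that $u\beta=u^2$. By (3), Fatou's lemma, and the Cauchy–Schwarz inequality,
$$\|u\|^2\le\liminf_{K\to\infty}\mathrm E\big|u\,b[Ku]\big|\le\|u\|\sqrt W.$$
Letting $k\to\infty$ yields $\|\beta\|\le\sqrt W$.

The closed convex hull $\bar B$ of $B$ in $L^2(\mu)$ is thus weakly compact. Define the Lipschitz convex function $h(\nu)=\max_{\beta\in\bar B}\langle\nu,\beta\rangle$. Let $D$ be the set of $\nu$ with a unique maximizer, and call that maximizer $m(\nu)$. By weak compactness,
$$\nu\in D,\quad\beta_K\in\bar B,\quad\langle\nu,\beta_K\rangle\to h(\nu)\qquad\Longrightarrow\qquad\beta_K\to m(\nu)\text{ weakly}.\tag{4}$$
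The set $D$ is Borel, since it is the set where $h$ has two-sided derivatives in each of a countable dense family of directions. By (4), $m$ is norm-to-weak continuous on $D$, and hence Borel.

**3. A compact set of attainable biases.** Let $\mathcal K\subseteq L^2(\eta\otimes\mu)$ consist of all $b$ such that

- $\|b(\pi)\|\le\sqrt W$ for almost every $\pi$, and
- $b=b_x$ for some $x\in\mathcal H$ with $\mathrm E[(x-\tau_\theta)^2]\le W$.

This set is convex and bounded, and it contains every $b[u]$.

It is also closed. Suppose that $b_{x_j}\to b$ with $x_j$ as in the definition. The $x_j$ are bounded in $\mathcal H$, so by Mazur's lemma convex combinations of their tails converge in norm to some $x$ with risk at most $W$. The corresponding biases converge in mean square to $b_x$ under the joint law of $(\pi,\theta)$, and to $b$ under $\eta\otimes\mu$. These two measures have the same null sets, so $b=b_x$. The norm constraint also passes to the limit. Thus $\mathcal K$ is weakly compact.

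Fix $A=A_k$ with $\eta(A)>0$, and let $\eta_A=\eta(\cdot\mid A)$. Restricting the functions in $\mathcal K$ to $A\times\Theta$ gives a convex, weakly compact set $\mathcal K_A\subseteq L^2(\eta_A\otimes\mu)$.

*Claim.* If $u:\Theta\to\mathbb R$, not necessarily bounded, satisfies $uf_\pi\in D$ for $\eta_A$-almost every $\pi$, then $\pi\mapsto m(uf_\pi)$ belongs to $\mathcal K_A$.

To prove the claim, set $u_K=u\,\mathbb 1\{|u|\le K\}$ and $b_K=b[Ku_K]$. For almost every $\pi\in A$, we have $u_Kf_\pi\to uf_\pi$ in $L^2(\mu)$. Since $B$ is bounded, (3) applied to $u_K$ gives
$$\liminf_{K\to\infty}\langle uf_\pi,b_K(\pi)\rangle\ge\langle uf_\pi,\beta\rangle\qquad\text{for all }\beta\in B.$$
By (4), $b_K(\pi)\to m(uf_\pi)$ weakly. Dominated convergence turns this into weak convergence in $L^2(\eta_A\otimes\mu)$, which proves the claim.

**4. A random offset.** Let $\sigma(\theta)^2=1+\int f_\pi(\theta)^2\,\eta_A(d\pi)$, which is finite almost everywhere. Let $E_1,E_2,\dots$ list a countable algebra that generates the Borel sets of $\Theta$, with repetitions allowed. Independently draw $\pi_0,\dots,\pi_N$ from $\eta_A$ and $\xi_1,\xi_2,\dots$ uniformly from $[0,1]$. Define
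$$\xi=\sum_{j\ge1}2^{-j}\xi_j\mathbb 1_{E_j},\qquad U=\frac{\xi}{\sigma}\prod_{i=1}^N\frac{f_{\pi_i}}\sigma,\qquad G=\prod_{i=0}^N\frac{f_{\pi_i}}\sigma.$$
Then $Uf_{\pi_0}=\xi G$. By independence, $\mathrm E\|G\|^2\le1$. Almost surely, $G$ is therefore in $L^2(\mu)$, and it is positive almost everywhere.

I next show that $\xi G\in D$ almost surely. Holding all other draws fixed, $h(\xi G)$ is a finite convex function of $\xi_j$, and is thus almost surely differentiable at the realized value. Every maximizer $\beta$ supplies the subgradient $2^{-j}\int_{E_j}\beta G\,d\mu$. Almost surely, all maximizers therefore have the same integrals $\int_{E_j}\beta G\,d\mu$ for all $j$. These integrals determine $\beta G\in L^1(\mu)$, and hence $\beta$.

By Fubini's theorem, the claim applies to almost every realization of $U$. Since $\mathcal K_A$ is closed and convex, it contains the expectation of the bounded random element $\pi\mapsto m(Uf_\pi)$. This expectation is
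$$b^N(\pi)=\mathrm E[m(\xi G)\mid\pi_0=\pi].$$

**5. Symmetry.** Since $\xi G$ is symmetric in $\pi_0,\dots,\pi_N$, we have $\mathrm E[m(\xi G)\mid\pi_i]=b^N(\pi_i)$ for every $i$. The variables $Y_i=b^N(\pi_i)-\mathrm E[m(\xi G)]$ are independent with mean zero. For $v=\mathrm E\|Y_0\|^2$, the Cauchy–Schwarz inequality gives
$$(N+1)\,v=\mathrm E\Big\langle m(\xi G),\sum_{i=0}^NY_i\Big\rangle\le\sqrt W\sqrt{(N+1)\,v}.$$
Hence $v\le W/(N+1)$. The distance from $b^N$ to the closed subspace of functions that do not depend on $\pi$ thus tends to zero. Any weak limit point of $(b^N)$ lies in this subspace and in $\mathcal K_A$.

**6. Minimax optimality.** By the previous step, the sets
$$\{b\in\mathcal K:\ b(\pi)\text{ is almost surely constant on }A_k\}$$
are non-empty. They are also weakly compact and decreasing in $k$, so they have a common element $b$. Since $\eta(A_k)\to1$, this element does not depend on $\pi$. By the definition of $\mathcal K$, it is the bias of some $x\in\mathcal V$ with risk at most $W$. Therefore $R^*\le W$. ∎

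### Proof of Proposition 1

**Gaussian priors.** Under $\pi_a$, let all potential outcomes be independent with $y_i(1)\sim\mathcal N(a,1)$ and $y_i(0)\sim\mathcal N(0,1)$. Let $a$ have any bounded, non-degenerate distribution. Assumption 1 holds, and the first-best estimator is
$$t_a(z)=\frac1n\sum_{i=1}^n\big((2d_i-1)y_i+(1-d_i)a\big).$$
Its mean given $\theta$ depends on $a$ through the term $(1-p)a$. Hence $t\notin\mathcal V$, and $R^*$ exceeds the first-best risk by $\mathrm E[(x^*-t)^2]>0$.

Let $\psi(s)=e^{s^2/4}/(1+|s|)$, and offer the estimators $\delta_a=t_a+\varepsilon d_1\psi(y_1-a)$ for some $\varepsilon>0$. The standard Normal density is at most $e^{-s^2/2}/2$, and $\int(1+|s|)^{-2}ds=2$. Thus $R_{\pi_a}(\delta_a)\le R_{\pi_a}(t_a)+\varepsilon^2$.

Under $\pi_{a'}$ with $a'\ne a$, the second moment of the added term is a positive multiple of
$$\int e^{(a'-a)s}(1+|s|)^{-2}\,ds=\infty.$$
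An investigator with prior $\pi_a$ therefore chooses $\delta_a$ for every offset. Letting $\varepsilon\to0$ proves the first part.

**Different supports.** Let $n=1$, $p=1/2$, and $\mathcal Y=\{0,1,2,3\}$. Let $\pi_1$ be uniform on $\{(0,0),(1,1)\}$ and $\pi_2$ be uniform on $\{(0,3),(1,2)\}$. Each has probability $(1-\varepsilon)/2$. With probability $\varepsilon$, the prior is uniform on $\Theta$.

Offer the following two estimators, whose values are listed for $y_1=0,1,2,3$:

| | $d_1=1$ | $d_1=0$ |
|---|---|---|
| $\delta_1$ | $0,\,0,\,0,\,0$ | $0,\,0,\,-2,\,-6$ |
| $\delta_2$ | $-3,\,-1,\,0,\,0$ | $3,\,1,\,-1,\,-3$ |

Both are unbiased on the supports of $\pi_1$ and $\pi_2$, and $\delta_j$ has zero risk under $\pi_j$. By (1), these two priors lead to zero risk for every offset. No error exceeds $9$ in absolute value, so $W\le81\varepsilon$.

Now fix any bias. Since $\mu$ has full support, the difference between two permitted estimators has mean zero at every $\theta$. Varying $y_1(1)$ with $y_1(0)$ fixed shows that this difference is constant on $\{d_1=1\}$.

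Let $e_j(y)$ be the error of the estimator chosen under $\pi_j$ when $d_1=1$ and $y_1=y\in\{0,1\}$. The true effects at $y=0,1$ are $0,0$ under $\pi_1$ and $-3,-1$ under $\pi_2$. Therefore
$$e_1(0)-e_2(0)-e_1(1)+e_2(1)=-2.$$
The four squared errors sum to at least one, and each occurs with probability $(1-\varepsilon)/8$. ∎

### Proof of Theorem 2

Products, exponentials, and logarithms of vectors are taken entry by entry, and a dot denotes the Euclidean inner product. Constants $C$ may change between occurrences, but do not depend on $M$ or on the restriction.

#### Upper bound

Theorem 1 gives $\Delta(M)\ge0$. It suffices to consider a restriction $\mathcal C$ with $W=W_M(\mathcal C)\le R^*$. Let $J=|\Theta|$.

**1. Expansion around the fixed-bias solution.** Let $\mathcal M\subseteq\mathbb R^J$ be the space of mean vectors $(\mathrm E_\theta[\delta])_\theta$ of finite-risk estimators. By (2), the linear functional $\delta\mapsto\mathrm E_\pi[\delta\,(x^*(\pi)-\tau_\theta)]$ depends only on the mean vector. It is thus the inner product of that vector with some $a_\pi\in\mathcal M$.

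To obtain the coordinates of $a_\pi$, evaluate the functional at fixed estimators whose means form an orthonormal basis of $\mathcal M$. This shows that $a_\pi$ is measurable. It is bounded, because $R_\pi(x^*(\pi))$ is at most the risk of one fixed finite-risk member of $\mathcal C^{\beta^*}$. It has $\mathrm E[a_\pi]=0$, because fixed estimators belong to $\mathcal V$.

Expanding the square and applying Jensen's inequality, every finite-risk estimator satisfies
$$R_\pi(\delta)\ge R_\pi(x^*(\pi))+2a_\pi\cdot(\beta(\delta)-\beta^*)+\kappa\,|\beta(\delta)-\beta^*|^2.\tag{5}$$

**2. Indirect utility.** Taking suprema over the finite-risk members of $\mathcal C$, define
$$F_\pi(\nu)=\sup_\delta\big\{2\nu\cdot(\beta(\delta)-\beta^*)-R_\pi(\delta)\big\}.$$
Define $F_0$ in the same way, with $R_\pi(\delta)$ replaced by $\sum_\theta\mathrm E_\theta[(\delta-\tau_\theta)^2]$. Since risk dominates squared bias, $F_\pi(\nu)$ is finite for all positive weight vectors $\pi$. It is jointly convex in $(\pi,\nu)$, and hence continuous.

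By (1), the investigator's choice $\delta$ attains $F_\pi(\nu)$ at $\nu=\pi u$. If $F_\pi$ is differentiable there, then
$$\beta(\delta)-\beta^*=g_\pi(\nu):=\tfrac12\nabla F_\pi(\nu),\qquad R_\pi(\delta)=S_\pi(\nu):=2\nu\cdot g_\pi(\nu)-F_\pi(\nu).$$
Using $\kappa\le\pi(\theta)\le1$ and inserting $\delta$ into the definition of $F_0$, we also obtain
$$0\le F_\pi(\nu)-F_0(\nu)\le S_\pi(\nu)/\kappa.\tag{6}$$
If $u$ has a Lebesgue density and is independent of $\pi$, these statements hold almost surely.

**3. A slowly varying random offset.** Fix a non-negative, continuously differentiable function $\bar q$ that vanishes outside $[2,4]^J$ and has $\int\bar q^2=1$. Set $T=(\log M)/4$ and $q(w)=T^{-J/2}\bar q(w/T)$. Draw $\log u$ with density $q^2$, independently of $\pi$, so that $u\in[\sqrt M,M]^J$.

Given $\pi$, the vector $\log\nu$ has density $q_\pi^2$, where $q_\pi(w)=q(w-\log\pi)$. Let $X^2=\mathrm E|g_\pi(\nu)|^2$, which is finite because $W$ is. Averaging (5) gives
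$$W\ge\mathrm E[S_\pi(\nu)]\ge R^*+2\,\mathrm E[a_\pi\cdot g_\pi(\nu)]+\kappa X^2.\tag{7}$$

To bound the middle term, I split $q_\pi^2$ into a part that is common to all priors and a remainder. Let
$$\zeta=\big(1+\sqrt J\log(1/\kappa)\big)\sup|\nabla q|\le CT^{-1-J/2},\qquad q_0=\max(q-2\zeta,0).$$
Since $|q_\pi-q|\le\zeta$, we have $0\le q_\pi-q_0\le3\zeta$ everywhere. Wherever $q_0>0$, we also have $q_\pi\ge\zeta\ge|\nabla q|$.

**4. The remainder.** We have $0\le q_\pi^2-q_0^2\le6\zeta q_\pi$, and the support of $q_\pi$ has volume at most $(2T)^J$. By the Cauchy–Schwarz inequality,
$$\Big|\mathrm E\int a_\pi\cdot g_\pi(e^w)\,(q_\pi^2-q_0^2)(w)\,dw\Big|\le C\zeta\,(2T)^{J/2}X\le\frac{CX}T.\tag{8}$$

**5. The common part.** Let $k(\nu)=q_0(\log\nu)^2/\prod_\theta\nu_\theta$. This function is continuously differentiable and vanishes outside $[\sqrt M,M]^J$. By the bounds in Step 3,
$$\Big|\frac{\partial k}{\partial\nu_\theta}(\nu)\Big|\le\frac3{\sqrt M}\cdot\frac{q_\pi(\log\nu)^2}{\prod_{\theta'}\nu_{\theta'}},$$
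where the last factor is the density of $\nu$ given $\pi$. Integrating by parts and using $\mathrm E[a_\pi]=0$,
$$2\,\mathrm E\int a_\pi\cdot g_\pi(\nu)\,k(\nu)\,d\nu=-\mathrm E\int(F_\pi-F_0)(\nu)\;a_\pi\cdot\nabla k(\nu)\,d\nu.$$
By (6), this is at most $C\,\mathrm E[S_\pi(\nu)]/\sqrt M\le CR^*/\sqrt M$ in absolute value.

Combining this bound with (7) and (8),
$$R^*-W\le\frac{CX}T-\kappa X^2+\frac{C}{\sqrt M}\le\frac{C}{\log^2M}.$$

#### Lower bound

**1. The priors.** Let $\mathcal Y=\{\pm1,\pm2,\pm3,\pm4\}$ and write $w=y_1(1)$. Under every prior, the other $2n-1$ potential outcomes are uniform on $\mathcal Y$, and all $2n$ potential outcomes are independent. Arrange six of the outcome values in the table
$$\begin{pmatrix}1&2&-3\\-1&-2&3\end{pmatrix},$$
whose rows and columns sum to zero.

The prior is indexed by two independent uniform signs $s$ and $r$. For columns $j=1,2,3$ and rows $i=1,2$, define
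$$\gamma_j=1+\frac{r(j-2)}2,\qquad\rho_i=1+\frac{r(-1)^i}2,\qquad\alpha_{ij}=\begin{cases}\gamma_j,&s=+1,\\\rho_i,&s=-1.\end{cases}$$
Then $w$ equals the entry in cell $(i,j)$ with probability $\alpha_{ij}/8$, and equals $\pm4$ with probability $(1\pm s/2)/8$. All four priors have full support.

Write $\mathrm E_r$ for the average over $r$, and let $e(w)=\mathrm E[s\mid w]$. Since $\mathrm E_r[\alpha_{ij}]=1$, we have $e=0$ on the table and $e(\pm4)=\pm1/2$. Direct calculation gives $\mathrm E_\pi[w]=s/2$ and $\mathrm E_\pi[e(w)]=s/16$.

**2. The fixed-bias solution.** Set
$$\lambda=\frac{8(1-p)}{n(15+p)},\qquad\ell=\lambda\,(e(w)-s),\qquad\delta_s=\mathrm E_\pi[\tau_\theta+\ell\mid z].$$
Explicitly,
$$\delta_s=\frac1n\sum_{i=1}^n(2d_i-1)y_i+\lambda d_1e(y_1)+s\Big((1-d_1)\Big(\frac1{2n}-\frac{15\lambda}{16}\Big)-\lambda d_1\Big).$$
By the choice of $\lambda$, the coefficient of $s$ has mean zero. Hence $\delta_{+1}$ and $\delta_{-1}$ have the same bias, and $\delta_s\in\mathcal V$.

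For every $x\in\mathcal V$,
$$\mathrm E[x\,(\delta_s-\tau_\theta)]=\mathrm E[x\ell]=\mathrm E\big[\mathrm E[x\mid\theta]\,\ell\big]=0,$$
because $\mathrm E[\ell\mid\theta]=0$. Therefore $x^*=\delta_s$.

**3. The restriction.** Now let $T=2\log M$, with $M$ large. Let $\mathcal B$ be the set of $2\times3$ tables $b=b'-b''$ such that $b',b''\ge0$, every row of $\exp(b')$ sums to at most $e^T$, and every column of $\exp(b'')$ sums to at most $e^T$. This set is compact, and $|b_{ij}|\le T$. View $b$ as a function on $\mathcal Y$ with $b(\pm4)=0$, and let $h(x)=\max_{b\in\mathcal B}x\cdot b$.

For $\varepsilon>0$, offer the compact set of estimators
$$\delta=\delta_{s'}+\varepsilon\,\frac{d_1}p\,b(y_1),\qquad s'\in\{\pm1\},\quad b\in\mathcal B.$$
Such an estimator has bias $\beta^*+\varepsilon b(w)$. Since $\ell=-\lambda s$ on the table, its excess risk is
$$\Gamma:=R_\pi(\delta)-R_\pi(\delta_s)=2\,\mathrm E_\pi[(\delta-\delta_s)\ell]+Q=-\frac{\varepsilon\lambda}4\,s\,\alpha\cdot b+Q,$$
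where $Q=\mathrm E_\pi[(\delta-\delta_s)^2]$. If $s'=s$, then $Q\le\varepsilon^2T^2/p$.

Given an offset with $|u|\le M$, define the table $v$ by $v(y)=\mathrm E_\pi[u\mid w=y]/\lambda$. It does not depend on $\pi$, and its entries are at most $M/\lambda$ in absolute value. By (1), the investigator minimizes $\Gamma-\frac{\varepsilon\lambda}4(\alpha v)\cdot b$.

Write $\mathbf 1$ for the table of ones. By choosing $s'=s$ and a suitable $b$, he can make this objective at most $-\frac{\varepsilon\lambda}4h(\alpha(v+s\mathbf 1))+\varepsilon^2T^2/p$. His actual choice has $(\alpha v)\cdot b\le h(\alpha v)$, and therefore satisfies
$$\Gamma\le-\frac{\varepsilon\lambda}4\big(h(\alpha(v+s\mathbf 1))-h(\alpha v)\big)+\frac{\varepsilon^2T^2}p.$$

For each $s$, let $H_s(v)=\mathrm E_r[h(\alpha v)]$, and let $\Phi=H_{+1}-H_{-1}$. Convexity gives $H_{-1}(v-\mathbf 1)-H_{-1}(v)\ge H_{-1}(v)-H_{-1}(v+\mathbf 1)$. Averaging over the four priors thus yields
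$$\mathrm E[\Gamma]\le-\frac{\varepsilon\lambda}8\big(\Phi(v+\mathbf 1)-\Phi(v)\big)+\frac{\varepsilon^2T^2}p.\tag{9}$$
It remains to bound the increment of $\Phi$ from below, uniformly in $v$.

**4. An entropy formula.** For a non-negative vector $x$, let
$$\varphi(x)=\sum_lx_l\Big(T+\log\frac{x_l}{|x|_1}\Big),$$
where zero entries contribute zero. This function is homogeneous of degree one. Write $x^+$ and $x^-$ for positive and negative parts.

For $x\in\mathbb R^2$ or $\mathbb R^3$, consider the maximum of $x\cdot b$ over $b\ge0$ with $\sum_le^{b_l}\le e^T$. By Gibbs' inequality, it is at most $\varphi(x^+)$. It is at least $\varphi(x^+)+|x|_1\log(1-3e^{-T})$, as shown by the feasible choice
$$b_l=\log\big(1+(e^T-3)\,x_l^+/|x^+|_1\big),$$
or by $b=0$ if $x^+=0$. Since $e^{-T}=M^{-2}$, uniformly over tables $x$ with entries of order $M$,
$$h(x)=\sum_i\varphi(x^+_{i\cdot})+\sum_j\varphi(x^-_{\cdot j})+O(1/M).\tag{10}$$

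For $x\in\mathbb R^3_+$, define $I_\gamma(x)=\mathrm E_r[\varphi(\gamma x)]-\varphi(x)$. Define $I_\rho$ on $\mathbb R^2_+$ in the same way. When $s=+1$, $\alpha$ is constant within columns, so by homogeneity the column terms of (10) are unchanged on average over $r$. When $s=-1$, the same holds for the row terms. Consequently,
$$\Phi(v)=\sum_iI_\gamma(v^+_{i\cdot})-\sum_jI_\rho(v^-_{\cdot j})+O(1/M).\tag{11}$$

Expanding the definition of $I_\gamma$ and applying Gibbs' inequality,
$$I_\gamma(x)=\min_\omega\sum_jx_j\,\mathrm E_r\Big[\gamma_j\log\frac{\gamma_j}\omega\Big].$$
Here $\omega$ ranges over positive functions of $r$ with mean one, and for $x\neq0$ the minimum is attained at $\omega=\gamma\cdot x/|x|_1$. Each expectation is a relative entropy, which is non-negative and vanishes only if $\omega=\gamma_j$.

Thus $I_\gamma$ does not depend on $T$. As a minimum of non-negative linear functions, it is non-negative, non-decreasing, and superadditive. It is positive whenever $x$ has two positive entries, because the $\gamma_j$ are distinct functions of $r$. The same statements hold for $I_\rho$. Let $\iota>0$ be the smallest value that either function takes at a vector with two entries equal to $1/2$ and any remaining entry equal to zero.

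**5. A uniform gain.** Define the non-negative tables $P=(v+\mathbf 1)^+-v^+$ and $N=v^--(v+\mathbf 1)^-$, which satisfy $P+N=\mathbf 1$. By (11) and superadditivity,
$$\Phi(v+\mathbf 1)-\Phi(v)\ge\sum_iI_\gamma(P_{i\cdot})+\sum_jI_\rho(N_{\cdot j})-O(1/M).$$
Among the six cells, either at least three have $P_{ij}\ge1/2$, or at least four have $N_{ij}\ge1/2$. In the first case, two of these cells share a row. In the second, two share a column. The right-hand side is therefore at least $\iota/2$ for large $M$, uniformly in the offset.

Choosing $\varepsilon=p\lambda\iota/(32T^2)$ in (9) gives
$$\mathrm E[\Gamma]\le-\frac{p\lambda^2\iota^2}{1024\,T^2}$$
for every offset with $|u|\le M$. Hence $\Delta(M)\ge p\lambda^2\iota^2/(4096\log^2M)$. ∎

### Proof of Theorem 3

The stated forms have mean zero, because $\mathrm E[d_i-p\mid d_{-i}]=0$ and $\mathrm E[d_i-d_j\mid d_{-ij}]=0$ under the respective designs. For the converse, write the estimator as $\delta(y,d)$ and the probability of assignment $d$ as $\mathrm P(d)$.

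**1. Decomposition.** Fix an anchor $\theta^\circ=(y_i^\circ(1),y_i^\circ(0))_{i=1}^n$. For a set $A$ of units, let $y^{A,d}$ have entries $y_i$ for $i\in A$ and $y_i^\circ(d_i)$ otherwise. For a set $S$ of units, define
$$\delta_S(y_S,d)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\delta(y^{A,d},d).$$
By inclusion–exclusion, $\delta=\sum_S\delta_S$.

**2. Each component has conditional mean zero.** Fix $S$, outcomes $y_S$, and assignments $\bar d_S$. For $A\subseteq S$, obtain $\theta^A$ from $\theta^\circ$ by replacing $y_i^\circ(\bar d_i)$ with $y_i$ for all $i\in A$. Then
$$0=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,\mathrm E_{\theta^A}[\delta]=\sum_{d:\,d_S=\bar d_S}\mathrm P(d)\,\delta_S(y_S,d).\tag{12}$$
Indeed, if $d_i\ne\bar d_i$ for some $i\in S$, then the data under $d$ do not depend on whether $i\in A$, so the terms for that assignment cancel.

**3. Representation.** Consider the feasible assignments with $d_S=\bar d_S$. Under independent assignment, join two of them if they differ in one unit. Under complete randomization, join them if they differ by a swap of two units. Both graphs are connected, and only units outside $S$ change along an edge.

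On a finite connected graph, a function that sums to zero is a linear combination of the differences $\mathbb 1\{d=d'\}-\mathbb 1\{d=d''\}$ along edges. Fixing a spanning tree makes the coefficients linear in the function. By (12), $\delta_S\,\mathbb 1\{d_S=\bar d_S\}$ is therefore a finite sum of terms
$$c(y_S)\left(\frac{\mathbb 1\{d=d'\}}{\mathrm P(d')}-\frac{\mathbb 1\{d=d''\}}{\mathrm P(d'')}\right)$$
with measurable $c$.

If $d'$ and $d''$ differ in unit $i$, the bracket is a constant multiple of $(d_i-p)\,\mathbb 1\{d_{-i}=d'_{-i}\}$. If they differ by a swap of $i$ and $j$, it is a constant multiple of $(d_i-d_j)\,\mathbb 1\{d_{-ij}=d'_{-ij}\}$. Since $i,j\notin S$, each term has the required form. Summing over $\bar d_S$ and $S$ gives the representation.

**4. Almost-sure version.** Draw $\theta^\circ$ and $\theta'$ independently from the product measure, and set $y_i=y_i'(\bar d_i)$ for $i\in S$. Each of the finitely many $\theta^A$ is then distributed according to the product measure, so $\mathrm E_{\theta^A}[\delta]=0$ almost surely. By Fubini's theorem, there is one anchor for which (12) holds for all $S$ and $\bar d_S$ and almost all $y_S$. Step 3 then gives the representation almost surely. Conversely, an estimator that almost surely equals one of the stated forms has mean zero for $\mu$-almost every $\theta$. ∎
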